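\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\plimsup}{\operatorname*{p\text{-}lim\,sup}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\qedbox}{\hfill\rule{1ex}{1ex}\par\medskip}

\title{The Rate-Distortion-Perception Tradeoff of General Information
Sources with Limited Rates of Common and Private Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsumoto determined the rate-distortion-perception tradeoff of general
sources for deterministic codes and the variational distance.
We determine it when common randomness, encoder randomness and decoder
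randomness are supplied at any three prescribed rates.
As in his work, alphabets are finite, codes have fixed length, and
distortion is bounded in probability.
The distortion function and the distribution to be imitated are
arbitrary. A single sequence of codes is shown to be optimal for the
variational distance and all bounded $f$-divergences at once.
For arbitrary mixtures of memoryless sources with additive distortion,
the formula becomes single-letter.
\end{abstract}

\noindent\textbf{Keywords:} rate-distortion-perception tradeoff,
information spectrum, common randomness, private randomness

\section{Introduction}
The output of a lossy compressor should be close to its input, and it
should also pass for genuine data. Blau and Michaeli \cite{bm18} showed
that these two demands conflict. They modeled the second by an observer
who tests whether a sample is natural or reconstructed, so that
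perceptual quality becomes a divergence between two distributions.

Matsumoto \cite{mat18} brought this constraint into the fixed-length
coding of a general source $\mathbf X$, which need not be stationary or
ergodic. For distortion $D$ and variational distance $S$ he obtained
the optimal rate
\begin{equation}
 \max\bigl\{R_0(D),\ \inf\{R\mid F_{\mathbf X}(R)\le S\}\bigr\},
 \label{eq:mat}
\end{equation}
where $R_0$ is the ordinary rate-distortion function and
$F_{\mathbf X}$ is the tail of the entropy spectrum.
His codes are deterministic, the distribution to be imitated is that of
the encoder input, and exact reproduction must have zero distortion.
Under these assumptions it is optimal to obtain realism by sending
likely sequences without loss, so $S=0$ costs as much as lossless
coding. He later treated average distortion and variable-length codes
\cite{mat19}. Nomura \cite{nomura} considered deterministic codes for
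general sources under a class of $f$-divergences. He gave a lower bound
on the rate, and an upper bound for large $D$.

Randomized codes can be realistic at much lower rates.
Coding theorems for the function proposed in \cite{bm19} were proved by
Theis and Wagner \cite{tw} with unlimited common randomness, and by
Chen et al.\ \cite{chen} for constraints on individual letters.
For the distribution of the whole block, Saldi, Linder and Y\"uksel
\cite{sly} and Wagner \cite{wagner} found the effect of limited common
randomness. Hamdi, Wagner and G\"und\"uz \cite{hwg} also limited the
private randomness, and proved that the encoder needs none at rates
below the entropy. The last three works concern memoryless sources and
exact or asymptotically exact realism; see \cite{survey} for a recent
survey. Together with \cite{mat18}, the paper \cite{hwg} is the closest
to ours.

The aim of this paper is a formula that contains both \eqref{eq:mat} and
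the finite-alphabet region of \cite{hwg}.
Theorem~\ref{thm:main} holds for every general source, every target
distribution, every distortion function and every triple of randomness
rates. It keeps the form \eqref{eq:mat}, with $F_{\mathbf X}$ replaced
by a deficiency like that in Hall's marriage theorem. This deficiency
involves no auxiliary random variable. The theorem also shows that one
sequence of codes is optimal against all observers, whatever their prior
probabilities, and for all bounded $f$-divergences.
Theorem~\ref{thm:mixed} evaluates the formula for all mixtures of
memoryless sources with additive distortion. It yields a stationary
binary source for which encoder randomness lowers the rate by an
arbitrarily large factor, in contrast with the memoryless case.

Several ideas in the proof are borrowed. Falling back on an ordinary
lossy code comes from \cite{mat18}, likelihood encoding and soft covering
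from Cuff \cite{cuff}, and the replacement of a stochastic encoder by a
sampled table from \cite{hwg}. Comparing the self-information of a
source with that of a target is standard in random number generation
\cite[Chapter 2]{han}, \cite{aw}, and large rectangles with few errors
are a classical tool in communication complexity \cite{yao}.
Veinott \cite{veinott} showed that a network flow which is optimal for
one strictly convex objective is optimal for a whole class of them.
Our Lemma~\ref{lem:pack} is an approximate analogue in which mass moves
along rectangles instead of edges.

The results have two limitations. Unbounded divergences, such as
relative entropy, are not covered. Also, randomness is constrained
through its rate, so rate zero permits a seed of subexponential size
(see Remark~\ref{rem:seed}). All alphabets are finite, logarithms are
natural, $\inf\emptyset=\infty$, and $[M]=\{1,\ldots,M\}$.

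\section{Preliminaries and main theorem}
We use the framework of \cite{han}. A general source
$\mathbf X=\{X^n\}$ is any sequence of random variables
$X^n\in\mathcal X^n$. A second general source $\mathbf Z=\{Z^n\}$, with
$Z^n\in\mathcal Y^n$, is the \emph{target} that the reconstruction should
imitate. Their distributions are $P_n$ and $Q_n$. The usual case is
$\mathbf Z=\mathbf X$. The distortion function
$\delta_n:\mathcal X^n\times\mathcal Y^n\to[0,\infty)$ is arbitrary.
For real random variables $W_n$, let $\plimsup W_n$ be the infimum of
all $a$ with $\Pr[W_n>a]\to0$. Put
\begin{align*}
 \overline I(\mathbf X;\mathbf Y)&=\plimsup_{n\to\infty}\frac1n\log
   \frac{P_{X^nY^n}(X^n,Y^n)}{P_{X^n}(X^n)P_{Y^n}(Y^n)},\\
 F_{\mathbf X}(R)&=\limsup_{n\to\infty}
   \Pr\Bigl[\frac1n\log\frac1{P_n(X^n)}\ge R\Bigr].
\end{align*}
Let $R_0(D)$ be the infimum of $\overline I(\mathbf X;\mathbf Y)$ over
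all $\mathbf Y$ with
\begin{equation}
 \plimsup_{n\to\infty}\frac1n\delta_n(X^n,Y^n)\le D.\label{eq:dist}
\end{equation}
By \cite[Theorem 5.4.1]{han}, $R_0(D)$ is the infimum of the rates of
deterministic fixed-length codes whose outputs satisfy \eqref{eq:dist}.
When it is finite, a diagonal argument shows that it is attained.

A \emph{code of size} $(M,L_c,L_e,L_d)$ uses a common seed $K$, an
encoder seed $U_e$ and a decoder seed $U_d$. They are uniform on
$[L_c]$, $[L_e]$ and $[L_d]$, and independent of each other and of the
source. The message and the output are
\[
 J=f_n(X^n,K,U_e)\in[M],\qquad Y^n=g_n(J,K,U_d)\in\mathcal Y^n,
\]
where $f_n$ and $g_n$ are deterministic.

To measure perception, define for $\kappa\ge0$
\[
 \sigma_\kappa(Q,Q')=\sum_y\bigl(Q(y)-\kappa Q'(y)\bigr)^+
 =\max_B\{Q(B)-\kappa Q'(B)\}.
\]
We also use this notation when $Q'$ has total mass below one.
For distributions, $\sigma_1$ is the variational distance, and
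$(1-\sigma_\kappa)/(1+\kappa)$ is the least error probability of an
observer who tests $Q$ against $Q'$ with prior odds $1:\kappa$.
The curve $\sigma_\bullet:\kappa\mapsto\sigma_\kappa$ then belongs to
the set $\mathcal K$ of convex nonincreasing functions
$\varphi:[0,\infty)\to[0,1]$ with $\varphi(\kappa)\ge1-\kappa$.
These functions are $1$-Lipschitz. Hence the metric
$\sup_\kappa|\varphi(\kappa)-\varphi'(\kappa)|/(1+\kappa)$ describes
pointwise convergence on $\mathcal K$ and makes $\mathcal K$ compact.

A \emph{perception measure} is a continuous function
$\Psi:\mathcal K\to\mathbb R$ that is nondecreasing for the pointwise
order. The variational distance corresponds to $\Psi(\varphi)=\varphi(1)$.
Every $f$-divergence equals
$\int\{\sigma_\kappa-(1-\kappa)^+\}\,\mu(d\kappa)$, where the measure
$\mu$ is the second derivative of its convex generator \cite{lv}.
The divergence is bounded exactly when
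$\int\min\{1,\kappa\}\,\mu(d\kappa)<\infty$, and then it is a perception
measure by dominated convergence. Examples are the squared Hellinger
distance and the Jensen--Shannon divergence.
For $\varphi_n,\varphi_n'\in\mathcal K$ and $\epsilon_n\to0$ we have
\begin{equation}
 \varphi_n(\kappa)\le\varphi'_n(\kappa)+(1+\kappa)\epsilon_n
 \text{ for all }\kappa
 \quad\Longrightarrow\quad
 \Psi(\varphi_n)\le\Psi(\varphi'_n)+o(1).\label{eq:mono}
\end{equation}
To see this, compare both curves with
$\max\{\varphi_n,\varphi_n'\}\in\mathcal K$ and use uniform continuity.

From now on, finite rates $R_c,R_e,R_d\ge0$ are fixed.

\begin{definition}
Let $R,D\ge0$. The triple $(R,D,S)$ is achievable for $\Psi$ if some
sequence of codes satisfies \eqref{eq:dist} and
\begin{gather}
 \limsup_{n\to\infty}\frac{\log M}{n}\le R,\qquad
 \limsup_{n\to\infty}\frac{\log L_i}{n}\le R_i\quad(i=c,e,d),
 \label{eq:rates}\\
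 \limsup_{n\to\infty}\Psi\bigl(\sigma_\bullet(Q_n,P_{Y^n})\bigr)\le S.
 \label{eq:perc}
\end{gather}
The infimum of such $R$ is denoted by $R_\Psi(D,S)$.
\end{definition}

We now introduce the quantity that replaces $F_{\mathbf X}$.
Fix $R$, $D$ and $0<\gamma<1$. Call
$(x,y)\in\mathcal X^n\times\mathcal Y^n$ \emph{$\gamma$-good} if
\begin{align}
 \delta_n(x,y)&\le n(D+\gamma),\label{eq:g1}\\
 Q_n(y)&\ge e^{-n(R+R_c+R_d+\gamma)},\label{eq:g2}\\
 Q_n(y)&\ge e^{-n(R_c+R_e+R_d+\gamma)}P_n(x).\label{eq:g3}
\end{align}
Condition \eqref{eq:g2} reflects the number of outputs that a decoder
can produce. Condition \eqref{eq:g3} reflects the number of parts into
which the seeds can split the mass of $x$.
A \emph{$\gamma$-tile} is a product set $A\times B$ such that
\begin{equation}
 P_n(A)\ge e^{-n(R+\gamma)},\qquad Q_n(B)\ge e^{-n(R+R_c+\gamma)},
 \label{eq:tile}
\end{equation}
and such that at most a fraction $\gamma$ of its $P_n\times Q_n$ measure
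lies on pairs that are not $\gamma$-good. Define
\begin{align*}
 \Phi_{n,\gamma}(\kappa)&=\max\{Q_n(B)-\kappa P_n(A^c)\mid
    A\times B\text{ contains no $\gamma$-tile}\},\\
 F_\Psi(R,D)&=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}
    \Psi(\Phi_{n,\gamma}).
\end{align*}
The choices $(A,B)=(\mathcal X^n,\emptyset)$ and
$(\emptyset,\mathcal Y^n)$ show that $\Phi_{n,\gamma}\in\mathcal K$.
Increasing $\gamma$ or $R$ creates more tiles. Thus the limit in
$\gamma$ is a supremum, and $F_\Psi$ is nonincreasing in $R$.

\begin{theorem}\label{thm:main}
For any general sources $\mathbf X$, $\mathbf Z$ on finite alphabets,
any $\delta_n$ and any perception measure $\Psi$, the triple $(R,D,S)$
is achievable if and only if $R\ge R_0(D)$ and $S\ge F_\Psi(R,D)$.
Consequently
\[
 R_\Psi(D,S)=\max\bigl\{R_0(D),\
   \inf\{R\ge0\mid F_\Psi(R,D)\le S\}\bigr\}.
\]
Moreover, for each $R\ge R_0(D)$, one sequence of codes satisfying
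\eqref{eq:dist} and \eqref{eq:rates} attains $S=F_\Psi(R,D)$ for all
$\Psi$ simultaneously.
\end{theorem}

In the proof we often write $P,Q,X,Y$ for $P_n,Q_n,X^n,Y^n$.

\subsection{Converse part of the proof}
Take codes satisfying \eqref{eq:dist}, \eqref{eq:rates} and
\eqref{eq:perc}. For some $\gamma_n\to0$ the probability of
$\delta_n(X,Y)>n(D+\gamma_n)$ tends to zero. Fixing the seeds at values
that minimize this probability gives deterministic codes, so
$R\ge R_0(D)$.

Next fix $\gamma$, and put $\theta=e^{-n\gamma/4}$ and
$\epsilon_n=\Pr[\delta_n(X,Y)>n(D+\gamma)]$. For large $n$,
\begin{equation}
\begin{aligned}
 M&\le\theta^2e^{n(R+\gamma)},&
 ML_cL_d&\le\theta^2e^{n(R+R_c+R_d+\gamma)},\\
 ML_c&\le\theta^2e^{n(R+R_c+\gamma)},\qquad&
 L_cL_eL_d&\le\theta^2e^{n(R_c+R_e+R_d+\gamma)}.
\end{aligned}\label{eq:sizes}
\end{equation}
Let $A\times B$ contain no $\gamma$-tile, and let
$B_0=\{y\in B\mid\theta P_Y(y)\le Q(y)\}$. Then
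$Q(B\setminus B_0)\le\theta$. We show that $(X,Y)$ rarely falls in
$A\times B_0$.

Almost surely $P_Y(Y)\ge P(X)/(L_cL_eL_d)$, so \eqref{eq:g3} holds
whenever $Y\in B_0$. If $Y\in B_0$ violates \eqref{eq:g2}, then
$P_Y(Y)<\theta/(ML_cL_d)$. This has probability at most $\theta$,
because $Y$ takes at most $ML_cL_d$ values. Therefore
\begin{equation}
 \Pr[Y\in B_0,\ (X,Y)\text{ is not $\gamma$-good}]\le\epsilon_n+\theta.
 \label{eq:bad}
\end{equation}

Given $V=(J,K)$, the variables $X$ and $Y$ are independent. For each $v$
with $P_V(v)>0$ there are functions $a_v:A\to[0,1]$ and
$b_v:B_0\to[0,1]$ such that
\[
 \Pr[X=x,V=v]=\frac{P(x)a_v(x)}{L_c},\qquad
 \Pr[Y=y,V=v]=\frac{Q(y)b_v(y)}{\theta}.
\]
With $A_{v,s}=\{a_v>s\}$ and $B_{v,t}=\{b_v>t\}$, the law of $(X,Y)$
restricted to $A\times B_0$ is
\[
 \sum_v\frac1{\theta L_cP_V(v)}\int_0^1\!\!\int_0^1
 (P\times Q)\big|_{A_{v,s}\times B_{v,t}}\,ds\,dt.
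\]
There are at most $ML_c$ values of $v$, and
\[
 \int_0^1P(A_{v,s})\,ds\le L_cP_V(v),\qquad
 \int_0^1Q(B_{v,t})\,dt\le\theta P_V(v).
\]
By \eqref{eq:sizes}, the sets $A_{v,s}\times B_{v,t}$ that violate the
first inequality of \eqref{eq:tile} thus contribute mass at most
$\theta^2$. Those that violate the second contribute at most $\theta$.
None of the remaining sets is a tile, so each has more than a fraction
$\gamma$ of its mass on pairs that are not good. Now \eqref{eq:bad} gives
\[
 \Pr[X\in A,\ Y\in B_0]\le\tau_n:=2\theta+(\epsilon_n+\theta)/\gamma.
\]
Hence $P_Y(B_0)\le P(A^c)+\tau_n$, and
\[
 \sigma_\kappa(Q,P_Y)\ge Q(B_0)-\kappa P_Y(B_0)
 \ge Q(B)-\kappa P(A^c)-(1+\kappa)\tau_n.
\]
The number $\tau_n$ tends to zero and does not depend on $A$, $B$ or
$\kappa$. Maximizing over $(A,B)$ and applying \eqref{eq:mono}, we obtain
$S\ge\limsup_n\Psi(\Phi_{n,\gamma})$. Letting $\gamma\downarrow0$ gives
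$S\ge F_\Psi(R,D)$.

\subsection{Direct part of the proof}
We need two lemmas for a fixed blocklength. Fix $P$, $Q$, positive
integers $M,L_c,L_e,L_d$, and a set $G$ of pairs $(x,y)$.
A \emph{rectangle} is a set $T=A\times B$ with $P(A)Q(B)>0$.
Its distribution and its cost are
\[
 \pi_T=P(\cdot|A)\times Q(\cdot|B),\qquad
 c(T)=\frac1{MP(A)}+\frac1{ML_cQ(B)}+\pi_T(G^c).
\]
Comparing the three terms separately shows that
\begin{equation}
 \pi_T(T')\,c(T')\le c(T)\quad\text{for rectangles }T'\subset T.
 \label{eq:hered}
\end{equation}
A \emph{packing} is a family of weights $w_T\ge0$ such that the first
marginal of $\pi=\sum_Tw_T\pi_T$ is at most $P$ at every point.
In particular $\sum_Tw_T\le1$. We write $\nu$ for the second marginal of
$\pi$, and $c(w)=\sum_Tw_Tc(T)$. Let $\Phi^\eta(\kappa)$ be the maximum
of $Q(B)-\kappa P(A^c)$ over all $A\times B$ that contain no rectangle
of cost at most $\eta$.

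The first lemma finds one cheap packing that serves every $\kappa$.

\begin{lemma}\label{lem:pack}
Let $0<\eta<e^{-2}$ and $\omega=(2/\log(1/\eta))^{1/3}$. There is a
packing with $c(w)\le\sqrt\eta$ and
\[
 \sigma_\kappa(Q,\nu)\le\Phi^\eta(\kappa)+7(1+\kappa)\omega
 \quad\text{for all }\kappa\ge0.
\]
\end{lemma}

\noindent\textbf{Proof:}
We may delete all points of probability zero. Note that $\omega<1$.
On the compact polytope of packings, let $w$ maximize
\[
 \sum_yQ(y)\log\Bigl(1+\frac{\nu(y)}{Q(y)}\Bigr)
 -\omega^3\log\bigl(\eta+c(w)\bigr).
\]
The first term is at most $1$. Comparison with the zero packing gives
$\omega^3\log(1+c(w)/\eta)\le1$, and so
$c(w)\le\eta e^{1/\omega^3}=\sqrt\eta$.

Put
\[
 b(y)=\frac{Q(y)}{Q(y)+\nu(y)},\qquad
 \Lambda=\frac{\omega^3}{\eta+c(w)}.
\]
The point $w$ also maximizes, over the polytope, the linearization of the
objective at $w$. Linear programming duality therefore gives numbers
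$a(x)\ge0$ such that
\begin{equation}
 \int\bigl(b(y)-a(x)\bigr)\,d\pi_T\le\Lambda c(T)
 \quad\text{for every rectangle }T,\label{eq:kkt}
\end{equation}
with equality if $w_T>0$. In addition, the first marginal of $\pi$ equals
$P(x)$ wherever $a(x)>0$.

For $s\ge\omega$ let $A_s=\{a\le s-\omega^3\}$ and $B_s=\{b>s\}$.
By \eqref{eq:kkt}, a rectangle $T\subset A_s\times B_s$ has
$\Lambda c(T)>\omega^3\ge\Lambda\eta$. Hence
\begin{equation}
 \Phi^\eta(\kappa)\ge Q(B_s)-\kappa P(A_s^c).\label{eq:cut}
\end{equation}

On $N=A_s^c\times\{b\le s-2\omega^2\}$ we have $a-b\ge\omega^2$.
Let $w_T>0$. The set $T\setminus N$ is a disjoint union of at most two
rectangles $T_i$. We use the equality in \eqref{eq:kkt} for $T$, the
inequality for each $T_i$, and then \eqref{eq:hered}:
\[
 \omega^2\pi_T(N)\le\int_N(a-b)\,d\pi_T
 =-\Lambda c(T)+\sum_i\pi_T(T_i)\int(b-a)\,d\pi_{T_i}
 \le\Lambda c(T).
\]
Summing with the weights $w_T$ gives
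$\pi(N)\le\Lambda c(w)/\omega^2\le\omega$. Since $a>0$ on $A_s^c$, the
first marginal of $\pi$ equals $P$ there, and thus
\begin{equation}
 P(A_s^c)\le\nu(B_s)+\nu\{s-2\omega^2<b\le s\}+\omega.\label{eq:sat}
\end{equation}

Given $\kappa$, put $t=\kappa/(1+\kappa)$. The average of the middle term
of \eqref{eq:sat} over $s\in[t+\omega,t+2\omega]$ is at most $2\omega$.
Choose $s$ in this interval at which the term is at most $2\omega$.
The identity $Q-\kappa\nu=(1+\kappa)(b-t)(Q+\nu)$ shows that
\[
 \sigma_\kappa(Q,\nu)-\{Q(B_s)-\kappa\nu(B_s)\}
 =\sum_{y:\,t<b(y)\le s}\bigl(Q(y)-\kappa\nu(y)\bigr)
 \le4(1+\kappa)\omega.
\]
Together with \eqref{eq:cut} and \eqref{eq:sat}, this proves the lemma.
\qedbox

The second lemma turns a packing into a code with the given seeds.

\begin{lemma}\label{lem:code}
Let $0<\lambda\le1$, and suppose that every $(x,y)\in G$ satisfies
\begin{equation}
 \frac1{ML_cL_d}\le\lambda Q(y),\qquad
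 \frac{P(x)}{L_cL_eL_d}\le\lambda Q(y).\label{eq:fine}
\end{equation}
Let $w$ be a packing with $c(w)\le\lambda$, and let
$g_0:\mathcal X^n\to\mathcal Y^n$ take at most $M_0$ values.
Then some code of size $(2M+M_0,L_c,L_e,L_d)$ satisfies
\begin{equation}
 \Pr[(X,Y)\notin G,\ Y\ne g_0(X)]
 +\sum_y\bigl(\nu(y)-P_Y(y)\bigr)^+\le6\sqrt\lambda.\label{eq:code}
\end{equation}
\end{lemma}

\noindent\textbf{Proof:}
Sums in which we divide by $Q(y)$ run over the support of $Q$.

\emph{Step 1: a codebook.}
For $j\in[M]$ and $k\in[L_c]$ draw $T_{jk}$ independently. It equals $T$
with probability $w_T$ and is blank otherwise. If $T_{jk}=A\times B$, put
$\ell_{jk}=1_A/P(A)$ and $\nu_{jk}=Q(\cdot|B)$. For a blank, let both be
zero. Define
\[
 \Sigma_k(x)=\frac1M\sum_j\ell_{jk}(x),\qquad
 \hat\pi(x,y)=\frac1{ML_c}\sum_{j,k}P(x)\ell_{jk}(x)\nu_{jk}(y),
\]
and let $\hat\nu=(ML_c)^{-1}\sum_{j,k}\nu_{jk}$ be the second marginal of
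$\hat\pi$. Then $\E\Sigma_k(x)\le1$ when $P(x)>0$, and $\E\hat\nu=\nu$.
The three terms of the cost give
\begin{equation}
 \sum_xP(x)\Var\Sigma_k(x)\le\lambda,\qquad
 \E\sum_{y,j,k}\frac{\nu_{jk}(y)^2}{(ML_c)^2Q(y)}\le\lambda,\qquad
 \E\hat\pi(G^c)\le\lambda.\label{eq:three}
\end{equation}
The middle expression bounds $\sum_y\Var\hat\nu(y)/Q(y)$. Put
$m=L_c^{-1}\sum_{k,x}P(x)(\Sigma_k(x)-1)^+$. The Cauchy--Schwarz
inequality yields $\E m\le\sqrt\lambda$ and
$\E\|\hat\nu-\nu\|_1\le\sqrt\lambda$.

\emph{Step 2: unlimited private randomness.}
Consider the following experiment for a given codebook. When
$(X,K)=(x,k)$, choose the index $J'=j\in[M]$ with probability
\[
 \frac{\ell_{jk}(x)}{M\max\{1,\Sigma_k(x)\}},
\]
and $J'=0$ with the remaining probability. Draw $Y'$ from $\nu_{J'k}$ if
$J'\ne0$, and put $Y'=g_0(x)$ if $J'=0$.
On the event $J'\ne0$, the law of $(X,Y')$ is at most $\hat\pi$, and its
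total mass is smaller by $m$. Hence
\[
 \bar\zeta(y)=\Pr[J'\ne0,\ Y'=y,\ (X,y)\in G]
\]
satisfies $\|\bar\zeta-\hat\nu\|_1\le m+\hat\pi(G^c)$. By Step 1,
\begin{equation}
 \E\bigl\{\Pr[J'\ne0,\ (X,Y')\notin G]+\|\bar\zeta-\nu\|_1\bigr\}
 \le2\lambda+2\sqrt\lambda\le4\sqrt\lambda.\label{eq:step2}
\end{equation}

\emph{Step 3: finite seeds.}
Call $x$ heavy if $P(x)>L_e/M$, and light otherwise. Let $k,u,u'$ denote
values of $K,U_e,U_d$. We fill the following tables by independent draws
and regard them as part of the code.
\begin{itemize}
\item For each heavy $x$ and each $(k,u,u')$, draw a copy of $(J',Y')$
given $(x,k)$. The encoder sends $(x,u)$, and the decoder outputs the
tabulated $Y'$. This uses at most $M$ messages.
\item For each light $x$ and each $(k,u)$, draw a copy of $J'$ given
$(x,k)$. The encoder sends this index if it is nonzero, and otherwise
sends the value $g_0(x)$, which the decoder outputs. This uses at most
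$M+M_0$ further messages.
\item For each nonblank $T_{jk}$ and each $u'$, draw the decoder output
$g(j,k,u')$ from $\nu_{jk}$.
\end{itemize}
Averaged over the tables, the source, the tabulated index and the output
have the law of $(X,J',Y')$. For given tables, let $\zeta(y)$ be the
probability that the tabulated index is nonzero, $Y=y$ and $(X,y)\in G$.
Then $\zeta\le P_Y$, and the mean of $\zeta$ over the tables is
$\bar\zeta$.

We bound the variance of $\zeta(y)$ for a fixed codebook. We may assume
that $y$ occurs in a pair of $G$, since otherwise $\zeta(y)=0$. Split
$\zeta(y)=\zeta_h+\zeta_l$ into the independent contributions of heavy
and light $x$. By \eqref{eq:fine}, $\zeta_h$ is a sum of independent
terms in $[0,\lambda Q(y)]$, so $\Var\zeta_h\le\lambda Q(y)\E\zeta_h$.
Next,
\[
 \zeta_l=\sum_{j,k}\frac{\rho_{jk}}{L_d}\sum_{u'}1[g(j,k,u')=y].
\]
Here $\rho_{jk}$ is the sum of $P(x)/(L_cL_e)$ over all $(x,u)$ such that
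$x$ is light, $(x,y)\in G$, and the index drawn for $(x,k,u)$ is $j$.
Each summand is at most $1/(ML_c)$, and so is $\E\rho_{jk}$. Therefore
$\E\rho_{jk}^2\le2\E\rho_{jk}/(ML_c)$. The conditional variance of
$\zeta_l$ given the encoder table thus has mean at most
\[
 \frac1{L_d}\sum_{j,k}\E\rho_{jk}^2\,\nu_{jk}(y)
 \le\frac{2\E\zeta_l}{ML_cL_d}\le2\lambda Q(y)\E\zeta_l.
\]
The conditional mean $\sum_{j,k}\rho_{jk}\nu_{jk}(y)$ is a sum of
independent terms indexed by $(x,k,u)$. Its variance is at most
\[
 \frac1{ML_c}\sum_{j,k}\E\rho_{jk}\,\nu_{jk}(y)^2
 \le\frac1{(ML_c)^2}\sum_{j,k}\nu_{jk}(y)^2.
\]
Add the three bounds, divide by $Q(y)$, sum over $y$, and average over
the codebook using \eqref{eq:three}. The result is
\[
 \E\sum_y\frac{(\zeta(y)-\bar\zeta(y))^2}{Q(y)}\le3\lambda,
\]
whence $\E\|\zeta-\bar\zeta\|_1\le2\sqrt\lambda$. With
\eqref{eq:step2}, this shows that the left side of \eqref{eq:code} has
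mean at most $6\sqrt\lambda$. Some codebook and tables therefore satisfy
\eqref{eq:code}.
\qedbox

We can now finish the proof of Theorem~\ref{thm:main}. Let
$R\ge R_0(D)$. For each integer $i\ge2$, let $\mathcal L_i$ be the set of
limit points of $(\Phi_{n,1/i})_n$ in $\mathcal K$. By compactness there
are increasing integers $n_i\ge i^2$ such that $\Phi_{n,1/i}$ is within
distance $1/i$ of $\mathcal L_i$ for all $n\ge n_i$. Put $\gamma_n=1/i$
for $n_i\le n<n_{i+1}$. Then $\gamma_n\to0$ and $n\gamma_n\to\infty$.
Every $\Psi$ is at most $F_\Psi(R,D)$ on each $\mathcal L_i$, so uniform
continuity gives
\begin{equation}
 \limsup_{n\to\infty}\Psi(\Phi_{n,\gamma_n})\le F_\Psi(R,D)
 \quad\text{for all }\Psi.\label{eq:diag}
\end{equation}
Let $G$ be the set of $\gamma_n$-good pairs, and take
\[
 M=\lceil e^{n(R+2\gamma_n)}\rceil,\quad
 L_c=\lceil e^{nR_c}\rceil,\quad
 L_e=\lceil e^{n(R_e+2\gamma_n)}\rceil,\quad
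 L_d=\lceil e^{nR_d}\rceil.
\]
Every $\gamma_n$-tile has cost at most
$\eta_n=\gamma_n+2e^{-n\gamma_n}$, so
$\Phi^{\eta_n}\le\Phi_{n,\gamma_n}$. Also $\eta_n\to0$, and
\eqref{eq:fine} holds with $\lambda=\sqrt{\eta_n}$ for large $n$.

Take the maps $g_0$ from deterministic codes of rate at most $R$ that
satisfy \eqref{eq:dist}. For large $n$, apply Lemma~\ref{lem:pack} with
$\eta=\eta_n$ and then Lemma~\ref{lem:code}. The resulting codes satisfy
\eqref{eq:rates}. With probability tending to one, either $(X,Y)$ is
$\gamma_n$-good or $Y=g_0(X)$, which gives \eqref{eq:dist}. Finally,
\[
 \sigma_\kappa(Q,P_Y)\le\sigma_\kappa(Q,\nu)+6\kappa\sqrt\lambda
 \le\Phi_{n,\gamma_n}(\kappa)+(1+\kappa)(7\omega+6\sqrt\lambda),
\]
and $\omega,\lambda\to0$. By \eqref{eq:mono} and \eqref{eq:diag},
condition \eqref{eq:perc} holds with $S=F_\Psi(R,D)$. The construction
does not depend on $\Psi$, so the theorem is proved.
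\qedbox

\subsection{Special cases}
When $R_c=R_d=0$, tiles can be replaced by single pairs. Let
$\Gamma_\gamma(B)$ be the set of $x$ that form a $\gamma$-good pair with
some $y\in B$.

\begin{corollary}\label{cor:det}
If $R_c=R_d=0$, then $F_\Psi$ is unchanged when $\Phi_{n,\gamma}$ is
replaced by
\[
 \tilde\Phi_{n,\gamma}(\kappa)
 =\max_B\{Q_n(B)-\kappa P_n(\Gamma_\gamma(B))\}.
\]
If in addition $\mathbf Z=\mathbf X$, $\delta_n(x,x)=0$ for all $x$, and
$\Psi$ is the variational distance, then $R_\Psi(D,S)$ equals
\eqref{eq:mat} for every $R_e$.
\end{corollary}

\noindent\textbf{Proof:}
The set $\Gamma_\gamma(B)^c\times B$ contains no $\gamma$-good pair, so
$\tilde\Phi_{n,\gamma}\le\Phi_{n,\gamma}$. Conversely, let $\gamma<1/2$
and let $A\times B$ contain no $2\gamma$-tile. By \eqref{eq:g2}, at most
$e^{n(R+\gamma)}$ points $y\in B$ occur in $\gamma$-good pairs. For each
of them $P_n(A\cap\Gamma_\gamma(\{y\}))<e^{-n(R+2\gamma)}$, since
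otherwise $(A\cap\Gamma_\gamma(\{y\}))\times\{y\}$ would be a
$2\gamma$-tile. Thus $P_n(\Gamma_\gamma(B))\le P_n(A^c)+e^{-n\gamma}$,
and
$\Phi_{n,2\gamma}(\kappa)\le\tilde\Phi_{n,\gamma}(\kappa)+\kappa e^{-n\gamma}$.
The first claim follows from \eqref{eq:mono}.

For the second, let $C=\{x\mid P_n(x)<e^{-n(R+\gamma)}\}$. Then
$\Gamma_\gamma(C)=\emptyset$ and $\Gamma_\gamma(B)\supset B\setminus C$
for all $B$. Hence $\tilde\Phi_{n,\gamma}(1)=P_n(C)$, and $F_\Psi(R,D)$
is the right limit of $F_{\mathbf X}$ at $R$. Passing to right limits
does not change the infimum in \eqref{eq:mat}.
\qedbox

\begin{remark}\label{rem:seed}\upshape
For $R_c=R_e=R_d=0$ our codes have $L_c=L_d=1$ and $\log L_e=o(n)$.
In the setting of \eqref{eq:mat}, the construction in \cite{mat18}
needs no seed at all. In general a small seed cannot be dropped.
Let $X^n=Z^n$ equal $0^n$ with probability $2/3$ and $1^n$ otherwise,
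and let $\delta_n(x,y)=\sum_ix_iy_i$ and $D=0$. For large $n$, a code
without seeds cannot map $1^n$ to itself. It therefore outputs $1^n$
with probability $0$ or $2/3$, and its variational distance is at least
$1/3$. One fair coin at the encoder reduces the distance to zero.
\end{remark}

\begin{remark}\upshape
Theorem~\ref{thm:main} includes rate-limited inverse problems. Suppose
that $X^n$ is a degraded observation of $Z^n$, that the seeds are
independent of $(X^n,Z^n)$, and that we require
$\plimsup\frac1nd_n(Z^n,Y^n)\le D'$. Since $Z^n-X^n-Y^n$ is a Markov
chain, this is equivalent to \eqref{eq:dist} with $D=0$ and
\[
 \delta_n(x,y)=n\,\E\bigl[\min\{1,(d_n(Z^n,y)/n-D')^+\}\bigm|X^n=x\bigr].
\]
\end{remark}

\section{Example with mixed information sources}
Let $\alpha$ and $\beta$ be Borel probability measures on the sets of
distributions on $\mathcal X$ and $\mathcal Y$, and let
$d:\mathcal X\times\mathcal Y\to[0,\infty)$. In this section
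\begin{equation}
 P_n=\int p^n\,\alpha(dp),\qquad Q_n=\int q^n\,\beta(dq),\qquad
 \delta_n(x,y)=\sum_{i=1}^nd(x_i,y_i).\label{eq:mix}
\end{equation}
By de Finetti's theorem, this covers all infinite exchangeable sources.
Let $R(p,D)$ be Shannon's rate-distortion function of the memoryless
source $p$. Let $\mathcal C$ be the set of pairs $(p,q)$ for which there
is a finite Markov chain $X-V-Y$ with $X\sim p$, $Y\sim q$ and
\begin{equation}
\begin{gathered}
 \E d(X,Y)\le D,\qquad I(X;V)\le R,\qquad I(Y;V)\le R+R_c,\\
 H(q)\le R_c+R_d+\min\{R,\ R_e+H(p)\}.
\end{gathered}\label{eq:single}
\end{equation}
By Carath\'eodory's theorem, $V$ can be reduced to
$|\mathcal X|+|\mathcal Y|+2$ values without changing $p$, $q$ or any
quantity in \eqref{eq:single}. In particular $\mathcal C$ is compact.
Define
\[
 \Phi^*(\kappa)=\sup\{\beta(\mathcal B)-\kappa\,\alpha(\mathcal A^c)\mid
 \mathcal A,\mathcal B\text{ Borel},\
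 (\mathcal A\times\mathcal B)\cap\mathcal C=\emptyset\}.
\]

\begin{theorem}\label{thm:mixed}
Under \eqref{eq:mix}, $F_\Psi(R,D)=\Psi(\Phi^*)$ for every perception
measure. The triple $(R,D,S)$ is achievable if and only if
$S\ge\Psi(\Phi^*)$ and $R\ge R(p,D)$ for $\alpha$-almost every $p$.
\end{theorem}

\noindent\textbf{Proof:}
We show that for each $\kappa$
\begin{equation}
 \lim_{\gamma\downarrow0}\liminf_{n\to\infty}\Phi_{n,\gamma}(\kappa)
 \ge\Phi^*(\kappa),\qquad
 \limsup_{n\to\infty}\Phi_{n,\gamma}(\kappa)\le\Phi^*(\kappa)
 \text{ for all }\gamma.\label{eq:claims}
\end{equation}
These bounds imply that any limit points of the sequences
$(\Phi_{n,\gamma})_n$ converge to $\Phi^*$ as $\gamma\downarrow0$, and
hence that $F_\Psi(R,D)=\Psi(\Phi^*)$. Write $\hat x$ for the type of
$x$. The measure $P_n$ is constant on type classes and
$P_n(x)\le e^{-nH(\hat x)}$. The same holds for $Q_n$.

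\emph{The first bound in \eqref{eq:claims}.}
Let $\mathcal A\times\mathcal B$ avoid $\mathcal C$. By inner regularity
we may assume that $\mathcal A$ and $\mathcal B$ are compact. They have
compact neighborhoods $\mathcal A'$ and $\mathcal B'$ whose product still
avoids $\mathcal C$. Put
\[
 A=\{x\mid\hat x\in\mathcal A',\ P_n(x)\ge e^{-n(H(\hat x)+\gamma)}\},
 \qquad B=\{y\mid\hat y\in\mathcal B'\}.
\]
The second condition in $A$ excludes probability at most
$(n+1)^{|\mathcal X|}e^{-n\gamma}$. By the law of large numbers,
$\liminf P_n(A)\ge\alpha(\mathcal A)$ and
$\liminf Q_n(B)\ge\beta(\mathcal B)$. It remains to show that, for each
small $\gamma<1/2$, the set $A\times B$ contains no $\gamma$-tile when
$n$ is large.

Suppose that it contains one. Split both sides of the tile by type, and
discard the parts of relative probability below $e^{-n\gamma}$. For large
$n$ the remaining products carry at least half of the measure of the
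tile. In one of them, say $A''\times B''$ with types $p$ and $q$, the
pairs that are not good therefore form a fraction at most $2\gamma$.
By \eqref{eq:tile},
\[
 \log|A''|\ge n(H(p)-R-2\gamma),\qquad
 \log|B''|\ge n(H(q)-R-R_c-2\gamma).
\]
Choose a sequence from $A''$, a sequence from $B''$ and a position
$V\in[n]$, uniformly and independently. Let $X$ and $Y$ be the letters of
the two sequences at position $V$. Then $X-V-Y$ is a Markov chain with
$X\sim p$ and $Y\sim q$. Subadditivity of entropy gives
$I(X;V)\le R+2\gamma$ and $I(Y;V)\le R+R_c+2\gamma$. Also
$\E d(X,Y)\le D+\gamma+2\gamma\max d$. Applying \eqref{eq:g2} and
\eqref{eq:g3} to one good pair in $A''\times B''$ gives the last
inequality of \eqref{eq:single} up to $2\gamma$.

Thus $(p,q)\in\mathcal A'\times\mathcal B'$ satisfies \eqref{eq:single}
up to $O(\gamma)$. If this occurred for arbitrarily small $\gamma$, the
bound on the alphabet of $V$ and compactness would give a point of
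$\mathcal C$ in $\mathcal A'\times\mathcal B'$, a contradiction.

\emph{The second bound in \eqref{eq:claims}.}
Fix $\gamma,\tau\in(0,1)$ and put $\rho=\gamma/3$. Let $\mathcal A_n$ be
the set of $p$ with $P_n\ge e^{-n\rho}p^n$ pointwise. If $p$ is in the
support of $\alpha$, its neighborhood $\{p'\mid p'\ge e^{-\rho/2}p\}$ has
positive measure, so $p\in\mathcal A_n$ for all large $n$. Hence
$\alpha(\mathcal A_n)\to1$. Define $\mathcal B_n$ likewise from $Q_n$.

Let $A\times B$ contain no $\gamma$-tile, and put
\[
 \mathcal A=\{p\in\mathcal A_n\mid p^n(A)\ge\tau\},\qquad
 \mathcal B=\{q\in\mathcal B_n\mid q^n(B)\ge\tau\}.
\]
Then $P_n(A)\le\alpha(\mathcal A)+\tau+o(1)$ and
$Q_n(B)\le\beta(\mathcal B)+\tau+o(1)$. Since $\tau$ is arbitrary, it
suffices to show that $\mathcal A\times\mathcal B$ avoids $\mathcal C$
for large $n$. All estimates below are uniform in $A$, $B$, $p$, $q$ and
the Markov chain.

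Suppose that $(p,q)\in(\mathcal A\times\mathcal B)\cap\mathcal C$. Take
$n$ independent copies of a chain satisfying \eqref{eq:single}, with the
reduced alphabet for $V$. Let $p_v$ and $q_v$ be the conditional laws of
the two outer sequences given $V^n=v$, and put
\begin{align*}
 A(v)&=\{x\in A\mid p_v(x)\le e^{n(R+\rho)}p^n(x),\
        H(\hat x)\ge H(p)-\rho\},\\
 B(v)&=\{y\in B\mid q_v(y)\le e^{n(R+R_c+\rho)}q^n(y),\
        q^n(y)\ge e^{-n(H(q)+\rho)}\}.
\end{align*}
Single-letter information densities and self-informations have variances
bounded in terms of the alphabet sizes. By Chebyshev's inequality, both
$\E p_{V^n}(A(V^n))$ and $\E q_{V^n}(B(V^n))$ are at least $\tau-o(1)$.
Similarly, $\int\delta_n\,d(p_{V^n}\times q_{V^n})\le n(D+\rho)$ with
probability $1-o(1)$. For large $n$, each of the sets
\[
 \Bigl\{v\Bigm|p_v(A(v))\ge\tfrac\tau3,\
   \textstyle\int\delta_n\,d(p_v\times q_v)\le n(D+\rho)\Bigr\},\qquad
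 \Bigl\{v'\Bigm|q_{v'}(B(v'))\ge\tfrac\tau3\Bigr\}
\]
therefore has probability at least $\tau/3$. Two sets of probability at
least $\tau/3$ under a product measure are within Hamming distance
$\sqrt{2n\log(3/\tau)}$ of each other \cite{marton}. Choose such $v$ and
$v'$.

Split $A(v)$ by the joint type with $v$, and let $A'$ be the part of
largest $p_v$-probability. Obtain $B'$ from $B(v')$ in the same way.
Then $p_v(A')$ and $q_{v'}(B')$ are at least $e^{-o(n)}$. Hence
$P_n(A')\ge e^{-n(R+2\rho)-o(n)}$ and
$Q_n(B')\ge e^{-n(R+R_c+2\rho)-o(n)}$, which gives \eqref{eq:tile}.
Every $(x,y)\in A'\times B'$ has
\[
 P_n(x)\le e^{-n(H(p)-\rho)},\qquad Q_n(y)\ge e^{-n(H(q)+2\rho)},
\]
so \eqref{eq:g2} and \eqref{eq:g3} follow from \eqref{eq:single}.

Under $p_v\times q_{v'}$, the distortion is a sum of independent bounded
terms with total mean at most $n(D+\rho)+O(\sqrt n)$. By Hoeffding's
inequality, \eqref{eq:g1} fails with exponentially small probability.
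This remains true after conditioning on $A'\times B'$. The conditional
law is uniform, as is that of $P_n\times Q_n$ on the same set. Thus
$A'\times B'$ is a $\gamma$-tile inside $A\times B$, a contradiction.
This proves \eqref{eq:claims}.

It remains to note that $R_0(D)$ is the essential supremum of $R(p,D)$.
If codes satisfy \eqref{eq:dist} for the mixture, then along a
subsequence they do so for $\alpha$-almost every $p$, and Shannon's
converse applies. In the other direction, suppose that $R\ge R(p,D)$
almost everywhere. By continuity of distortion and mutual information
for a fixed test channel, the type $\hat x$ of $X^n$ satisfies
$R(\hat x,D+\gamma)\le R+\gamma$ with probability tending to one.
The type covering lemma \cite[Lemma 9.1]{ck} covers all such sequences
within distortion $n(D+2\gamma)$ by $e^{n(R+2\gamma)}$ words for large
$n$. Letting $\gamma$ decrease slowly with $n$ gives $R\ge R_0(D)$.
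Theorem~\ref{thm:main} now yields the last assertion.
\qedbox

For the rest of the paper, $\Psi$ is the variational distance and
$\mathbf Z=\mathbf X$. If the source is memoryless with distribution $p$,
then $\Phi^*(1)$ is $0$ when $(p,p)\in\mathcal C$ and $1$ otherwise.
For every $0\le S<1$, achievability is thus equivalent to the existence
of a chain $X-V-Y$ with both marginals $p$ such that
\[
 \E d(X,Y)\le D,\quad I(X;V)\le R,\quad I(Y;V)\le R+R_c,\quad
 H(p)\le R+R_c+R_d.
\]
The region in \cite[Theorem 6]{hwg}, proved there for average distortion,
$S=0$ and $R<H(p)$, has $H(Y|V)\le R_d$ as its last condition.
The two descriptions agree. Theirs implies ours because
$H(p)=I(Y;V)+H(Y|V)$. Conversely, if $H(Y|V)>R_d$, appending $Y$ to $V$
with a suitable probability makes $H(Y|V)=R_d$ and leaves $I(X;V)$
unchanged. The rate $R_e$ does not appear.

For a mixture, $R_e$ can matter. Take binary alphabets, the Hamming
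distortion and $D=1/4$. Let $\alpha=\beta$ give weight $1/2$ to each of
$p_0$ and $p_1$, where $p_0(1)=0$ and $p_1(1)=1/4$. The constant output
$0^n$ shows that $R_0(1/4)=0$. Among couplings of $p_1$ with itself that
have $\Pr[X\ne Y]\le1/4$, the least mutual information is
\[
 r=2h(1/4)-H(5/8,1/8,1/8,1/8)\approx0.051,
\]
where $h$ is the binary entropy function. Fix $0<\Delta<r$, and take
$R_d=0$ and $R_c=h(1/4)-\Delta$. From \eqref{eq:single} we read off that
\begin{itemize}
\item $(p_0,p_0)$ and $(p_1,p_0)$ always belong to $\mathcal C$;
\item $(p_1,p_1)\in\mathcal C$ if and only if $R\ge r$ (take $V=Y$ for
sufficiency);
\item $(p_0,p_1)\in\mathcal C$ if and only if $\min\{R,R_e\}\ge\Delta$.
\end{itemize}
Hence $\Phi^*(1)=0$ if one of the last two pairs belongs to $\mathcal C$,
and $\Phi^*(1)=1/2$ otherwise. For $0\le S<1/2$ we conclude that
\[
 R_\Psi(1/4,S)=
 \begin{cases}
  r&\text{if }R_e<\Delta,\\
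  \Delta&\text{if }R_e\ge\Delta.
 \end{cases}
\]
In the second case the code exchanges the two components. When the input
is $0^n$, the encoder uses the message to send the randomness that the
decoder lacks. Both rates lie below the entropy rate $h(1/4)/2$ of this
stationary source, and their ratio $r/\Delta$ is unbounded as
$\Delta\downarrow0$.

\end{document}
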